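\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lemma}[defn]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\obl}{\mathsf{O}}
\newcommand{\ct}{{\bullet}}
\newcommand{\eps}{\varepsilon}
\newcommand{\For}{\mathit{For}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lra}{\leftrightarrow}

\title{Swap Kripke models for da Costa's hierarchy\\ over arbitrary normal unimodal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
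\maketitle

\begin{abstract}
For each $n\geq 1$ and each normal modal logic $L$ with one modal operator, we consider the system $C^L_n$ obtained by adding $L$ and the modal propagation axiom to da Costa's calculus $C_n$. Vaz and Coniglio proved that the deontic system $C^D_n$, which is the case $L=KD$, is characterized by swap Kripke models on serial frames. We prove that an arbitrary class of frames characterizes $C^L_n$ if and only if it characterizes $L$, and that the two logics have isomorphic Lindenbaum modal algebras. They are also polynomial-time equivalent, and each has the finite model property, Craig interpolation or uniform interpolation (over non-empty sets of variables) exactly when the other does. In particular, $C^D_n$ has these three properties and is PSPACE-complete. Finally, we axiomatize the theorems common to all the systems $C^D_n$ by finitely many schemas, and show that the seriality axiom contributes nothing to them.
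\end{abstract}

{\bf Keywords:} Paraconsistent modal logic; da Costa's hierarchy; swap structures; transfer theorems; interpolation.

\section{Introduction}

Da Costa and Carnielli~\cite{CC86} built a deontic logic $C^D_1$ on top of the paraconsistent calculus $C_1$, so that conflicting obligations would no longer entail everything. Deontic systems over other Logics of Formal Inconsistency (\textit{LFI}s) were later studied by Coniglio and Peron~\cite{CP09}. Recently, Vaz and Coniglio~\cite{VC} defined a system $C^D_n$ for each level of da Costa's hierarchy. They proved it sound and strongly complete for \emph{swap Kripke models}, which are serial frames carrying at each world a valuation in the restricted non-deterministic matrix (RNmatrix) of Coniglio and Toledo~\cite{CT22}.

That theorem concerns one modal logic, $KD$, and its proof produces one infinite canonical model. Some other combinations are understood. Bueno-Soler proved Kripke completeness for Lemmon--Scott axioms over several \textit{LFI}s weaker than $C_1$~\cite{BS10}, and exhibited incomplete multimodal systems~\cite{BS13}. Lahav and Zohar~\cite{LZ19} showed that pure sequent calculi remain analytic when certain standard modal rules are added. More recently, Leme, Olarte and Pimentel~\cite{LOP26} reduced the propositional calculi $C_n$ to SMT problems, and Vaz and Skurt~\cite{VS26} gave neighborhood semantics for modal extensions of the weaker logic CLoN. Modal logics valued in a finite algebra were translated into classical modal logic by Badia, Caicedo and Noguera~\cite{BCN}. This does not cover da Costa's hierarchy, since already $C_1$ has no finite characteristic matrix, even a non-deterministic one~\cite[Theorem~11]{Av07}.

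Here we determine exactly when swap Kripke semantics over a class of frames is adequate. To each normal unimodal logic $L$ we associate a system $C^L_n$, with $C^{KD}_n=C^D_n$. With no further assumption on $L$, we prove the following.
\begin{itemize}
\item A class of frames (strongly) characterizes $C^L_n$ if and only if it (strongly) characterizes $L$ (Theorem~\ref{thm:compl}). The theorem of~\cite{VC} is the case of $KD$ and the serial frames.
\item The Lindenbaum modal algebra of $C^L_n$ is the free $L$-algebra on denumerably many generators, so the two canonical frames are isomorphic (Corollary~\ref{cor:free}).
\item $C^L_n$ and $L$ are polynomial-time equivalent, and they agree on Craig and on uniform interpolation over non-empty sets of variables (Theorems~\ref{thm:compl-ty} and~\ref{thm:int}).
\end{itemize}
We also give a finite axiomatization of the theorems common to all the $C^D_n$ (Theorem~\ref{thm:limD}). Its non-modal part axiomatizes the theorems of the deductive limit $C_{Lim}$ of the calculi $C_n$. Carnielli and Marcos~\cite{CM99} gave a semantics and a decision procedure for $C_{Lim}$; we know of no earlier finite axiomatization of its theorems.

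Our method has two sources. The two-valued description of $C_n$ goes back to the bivaluations of Lopari\'c and Alves~\cite{LA80}, whose connection with RNmatrices is due to~\cite{CT22}. The idea of translating a weak negation by means of new variables, and of deriving interpolation from the translation, was used by Batens, De Clercq and Kurtonina~\cite{BDK99} for CLuN and related propositional logics. In $C^L_n$ the new variables are not independent: they are tied to each other, and to the modality, by the propagation axioms. We put these constraints into a triangular form and solve them by a substitution, in the manner of L\"owenheim's solution of Boolean equations. No model of $L$ is needed for this, so the method applies to Kripke incomplete logics as well.

The paper begins with the systems and their models (Section~\ref{sec:sys}), and continues with completeness (Section~\ref{sec:compl}), the isomorphism (Section~\ref{sec:iso}), and complexity and interpolation (Section~\ref{sec:int}). Section~\ref{sec:lfi} extends these results to the seven other base logics of~\cite{VC}. Section~\ref{sec:lim} treats the limit of the hierarchy, and Section~\ref{sec:app} collects the consequences for deontic logic.

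\section{The paraconsistent modal systems $C^L_n$}\label{sec:sys}

Fix $n\geq 1$. Let $\For$ be the set of formulas built from a denumerable set $\V$ of variables by means of $\neg,\land,\lor,\to,\obl$. The symbol $\#$ ranges over $\{\land,\lor,\to\}$, and $\lra$ is defined as usual. We use the abbreviations
\begin{gather*}
\ct\alpha:=\alpha\land\neg\alpha,\qquad \alpha^0:=\alpha,\qquad \alpha^{k+1}:=\neg\ct(\alpha^k),\\
\alpha^{(n)}:=\alpha^1\land\dots\land\alpha^n,\qquad \bot_\alpha:=\ct\alpha\land\alpha^{(n)}.
\end{gather*}
Note that $(\alpha^j)^k$ is the formula $\alpha^{j+k}$.

The set $\For_c$ of \emph{classical} modal formulas is built by means of $\bot,\land,\lor,\to,\obl$ from a denumerable set of variables, which contains $\V$ and the auxiliary variables introduced below. We put $\top:=\bot\to\bot$. A \emph{normal modal logic} is a set $L\subseteq\For_c$ which contains the tautologies and the schema
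\begin{description}
\item[(K)] $\obl(\alpha\to\beta)\to(\obl\alpha\to\obl\beta)$,
\end{description}
and is closed under substitution, Modus Ponens and necessitation. The least one is $K$, and $K\oplus\Xi$ is the least one containing $\Xi$. Thus $KD=K\oplus\{\obl\bot\to\bot\}$. Recall that $K$ is the set of formulas true in all Kripke models~\cite{BRV}. From now on, $L$ is an arbitrary normal modal logic.

\begin{defn}\label{def:sys}
An \emph{instantiation} is a map $h:\For_c\to\For$ which commutes with $\land,\lor,\to,\obl$ and sends $\bot$ to some $\bot_\alpha$. The \emph{local axioms} are those of positive classical logic $CPL^+$ together with:
\begin{description}
\item[(EM)] $\alpha\lor\neg\alpha$
\item[(cf)] $\neg\neg\alpha\to\alpha$
\item[(bc$_n$)] $\alpha^{(n)}\to(\alpha\to(\neg\alpha\to\beta))$
\item[(P$_n$)] $(\alpha^{(n)}\land\beta^{(n)})\to(\alpha\#\beta)^{(n)}$
\item[(P$\obl_n$)] $\alpha^{(n)}\to(\obl\alpha)^{(n)}$.
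\end{description}
The system $C^L_n$ has the local axioms and all formulas $h\chi$, where $\chi\in L$ and $h$ is an instantiation. Its rules are Modus Ponens and necessitation.
\end{defn}

In every logic considered here, $\Gamma\vdash\varphi$ means that either $\varphi$ or some formula $(\psi_1\land\dots\land\psi_k)\to\varphi$ with $\psi_1,\dots,\psi_k\in\Gamma$ is a theorem. Provably equivalent formulas can be interchanged under $\land,\lor,\to$ and $\obl$, though not under $\neg$.

A \emph{positive valuation} is a map from formulas to $\{0,1\}$ which obeys the classical tables of $\land,\lor,\to$. The constant map $1$ is one of them. We use the completeness of $CPL^+$ in the following form:
\begin{description}
\item[(PC)] If every positive valuation satisfying $\Gamma$ satisfies $\varphi$, then $\varphi$ follows from $\Gamma$ and the axioms of $CPL^+$ by Modus Ponens.
\end{description}

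\subsection{Swap Kripke models for $C^L_n$}

Let $I_n=\{t_0,\dots,t_{n-1}\}$, $A_n=\{T,F\}\cup I_n$ and $D_n=A_n\setminus\{F\}$. The next definition spells out the tables and restrictions of~\cite[Sections~6 and~7]{VC}, dropping only the requirement of seriality.

\begin{defn}
A \emph{swap Kripke model} on a frame $\langle W,R\rangle$ is a family $\M$ of maps $v_w:\For\to A_n$, for $w\in W$, with the following properties. Here $b_w(\alpha)=1$ if $v_w(\alpha)\in D_n$, and $b_w(\alpha)=0$ otherwise.
\begin{description}
\item[(S1)] $b_w$ is a positive valuation, and $b_w(\obl\alpha)=1$ iff $b_u(\alpha)=1$ for all $u$ with $wRu$.
\item[(S2)] $v_w(\neg\alpha)=F$ if $v_w(\alpha)=T$; $v_w(\neg\alpha)=T$ if $v_w(\alpha)=F$; and $v_w(\neg\alpha)\in D_n$ otherwise.
\item[(S3)] If $v_w(\alpha),v_w(\beta)\in\{T,F\}$, then $v_w(\alpha\#\beta),v_w(\obl\alpha)\in\{T,F\}$.
\item[(S4)] If $v_w(\alpha)=t_0$, then $v_w(\ct\alpha)=T$. If $v_w(\alpha)=t_k$ with $k\geq1$, then $v_w(\ct\alpha)\in I_n$ and $v_w(\alpha^1)=t_{k-1}$.
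\end{description}
We write $\M,w\vDash\alpha$ when $b_w(\alpha)=1$. Given a class $\F$ of frames, $\Gamma\vDash_\F\varphi$ means that $\M,w\vDash\Gamma$ implies $\M,w\vDash\varphi$, for every such $\M$ on a frame of $\F$ and every $w$. The corresponding relation on $\For_c$, defined by ordinary Kripke models, is denoted by $\vDash^c_\F$.
\end{defn}

\begin{defn}
Given a positive valuation $b$, call $\alpha$ \emph{true} if $b(\alpha)=1$ and \emph{contradictory} if $b(\ct\alpha)=1$. We say that $b$ is an \emph{$n$-bivaluation} if, for every $\alpha$:
\begin{description}
\item[(B1)] $\alpha$ or $\neg\alpha$ is true;
\item[(B2)] if $\alpha$ is contradictory and is not a variable, then some immediate subformula of $\alpha$ is contradictory;
\item[(B3)] if $\ct\alpha$ is contradictory, then so is $\neg\ct\alpha$;
\item[(B4)] $\ct(\alpha^{n-1})$ is not contradictory.
\end{description}
\end{defn}

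Each of (B2)--(B4) constrains a formula in terms of its immediate subformulas alone, and only (B4) depends on $n$.

\begin{lemma}\label{lem:bival}
For a positive valuation $b$ the following are equivalent:
\begin{enumerate}
\item[(i)] $b$ is not constant and satisfies the local axioms;
\item[(ii)] $b$ is an $n$-bivaluation;
\item[(iii)] there is a map $v:\For\to A_n$ satisfying (S2)--(S4) such that $v(\alpha)\in D_n$ iff $b(\alpha)=1$.
\end{enumerate}
In that case $v$ is unique, and
\begin{equation}\label{eq:star}
\text{$\alpha^{(n)}$ is true iff $\alpha$ is not contradictory.}
\end{equation}
In particular, every $\bot_\alpha$ is false.
\end{lemma}

\begin{proof}
Given (B1), axiom (cf) is equivalent to (B2) for negations. Indeed, if $\neg\alpha$ is contradictory, then (cf) makes $\alpha$ true, hence contradictory. Conversely, let $\neg\neg\alpha$ be true. If $\neg\alpha$ is false, then $\alpha$ is true by (B1). Otherwise $\neg\alpha$ is contradictory, and $\alpha$ is true by (B2). Since (S2) also yields (B1) and (cf), these two hold under each of (i)--(iii). They imply:

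\smallskip\noindent
{\bf Fact:} If $\alpha$ is not contradictory, then every $\alpha^k$ with $k\geq1$ is true and not contradictory.

\smallskip\noindent
For $\ct\alpha$ is false, so $\alpha^1=\neg\ct\alpha$ is true by (B1) and $\neg(\alpha^1)$ is false by (cf). Now iterate.

(i)$\Rightarrow$(ii). The Fact and (bc$_n$), with $\beta$ false, give~\eqref{eq:star}. Hence (P$_n$) and (P$\obl_n$) give the remaining cases of (B2). If $\ct\alpha$ is contradictory, then $\alpha$ is contradictory and $\alpha^1$ is true. Were $\alpha^1$ not contradictory, the Fact would make $\alpha^{(n)}$ true, against~\eqref{eq:star}. This proves (B3). If $\ct(\alpha^{n-1})$ is contradictory, then $\alpha^{n-1}$ is contradictory and $\alpha^n$ is true. By the Fact, $\alpha^0,\dots,\alpha^{n-1}$ are all contradictory, hence true. This again violates~\eqref{eq:star}, so (B4) holds.

(ii)$\Rightarrow$(iii). By (B2) and (B3), $\alpha^1$ is contradictory iff $\ct\alpha$ is. So by (B4) and the Fact, no $\alpha^k$ with $k\geq n$ is contradictory. If $\alpha$ is contradictory, put $v(\alpha)=t_k$ for the largest $k$ such that $\alpha^k$ is contradictory. Otherwise put $v(\alpha)=T$ or $F$, according as $\alpha$ is true or false. Then (S2) and (S3) follow from (B1) and (B2). If $v(\alpha)=t_0$, then $\ct\alpha$ is true and not contradictory, so $v(\ct\alpha)=T$. If $v(\alpha)=t_k$ with $k\geq1$, then $\alpha^1$ is contradictory by the Fact. Hence $v(\ct\alpha)\in I_n$ and $v(\alpha^1)=t_{k-1}$.

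(iii)$\Rightarrow$(i). By (S2), $\alpha$ is contradictory iff $v(\alpha)\in I_n$. If $v(\alpha)=t_k$, then (S4) gives $v(\alpha^j)=t_{k-j}$ for $j\leq k$ and $v(\ct(\alpha^k))=T$. Thus $k+1$ is the least $j$ such that $\alpha^j$ is false. This shows that $v$ is determined by $b$. Together with the Fact it also gives~\eqref{eq:star}, since $k+1\leq n$. So $b$ is not constant and satisfies (bc$_n$), while (P$_n$) and (P$\obl_n$) follow from (S3).
\end{proof}

We can therefore identify a swap Kripke model with a family $\{b_w\}_{w\in W}$ of $n$-bivaluations satisfying (S1). Moreover, by (PC), \emph{a formula true under all $n$-bivaluations is derivable from the local axioms}.

\begin{rmk}\label{rmk:ax}
If $L=K\oplus\Xi$, then the axioms $h\chi$ with $\chi\in L$ can be replaced by (K) and the axioms $h\chi$ with $\chi\in\Xi$. Indeed, the formulas $\chi$ such that every $h\chi$ is derivable in the smaller calculus form a normal modal logic containing $\Xi$.

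It follows that $C^{KD}_n$ is the system $C^D_n$ of~\cite{VC}. For $n=1$, the deontic axiom used there is $\obl\bot_\alpha\to\bot_\alpha$. For general $n$ it is $\obl\alpha\to{\sim}\obl{\sim}\alpha$, where ${\sim}\alpha=\neg\alpha\land\alpha^{(n)}$. By~\eqref{eq:star}, ${\sim}\alpha$ is provably equivalent to $\alpha\to\bot_\beta$ for any $\beta$. So this axiom amounts to the instances of $\obl p\to(\obl(p\to\bot)\to\bot)$, which axiomatizes $KD$ over $K$.
\end{rmk}

Given a swap Kripke model $\M$ and an instantiation $h$, let $\M^h$ be the Kripke model on the same frame in which a variable $x$ holds at $w$ iff $\M,w\vDash hx$. Since $h\bot$ is false everywhere, induction on $\chi$ gives
\begin{equation}\label{eq:h}
\M^h,w\vDash\chi\quad\text{iff}\quad\M,w\vDash h\chi .
\end{equation}

\begin{thm}[Soundness of $C^L_n$]\label{thm:sound}
If $L$ is valid on every frame of $\F$, then $\Gamma\vdash_{C^L_n}\varphi$ implies $\Gamma\vDash_\F\varphi$.
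\end{thm}

\begin{proof}
Let $\M$ be a model on a frame of $\F$. The local axioms hold at all its worlds by Lemma~\ref{lem:bival}, and the other axioms do by~\eqref{eq:h}. Both rules preserve truth at all worlds.
\end{proof}

\section{Completeness for arbitrary classes of frames}\label{sec:compl}

We assign to each $\theta\in\For$ three classical formulas. The formula $\tau\theta$ says that $\theta$ is true, $\eps\theta$ says that $\theta$ is contradictory, and $\gamma\theta$ says that $\theta$ is true and that (B2) allows it to be contradictory.

\begin{defn}\label{def:tr}
A formula is \emph{capped} if it has the form $\ct(\alpha^{n-1})$, \emph{linked} if it has the form $\neg\ct\alpha$, and \emph{open} otherwise. These cases are exclusive. For each open $\theta$ take a new variable $y_\theta$. Define, by simultaneous recursion:
\begin{enumerate}
\item $\tau p=p$, \ $\tau(\alpha\#\beta)=\tau\alpha\,\#\,\tau\beta$, \ $\tau(\obl\alpha)=\obl\tau\alpha$, \ $\tau(\neg\alpha)=\tau\alpha\to\eps\alpha$;
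\item $\gamma p=p$, and $\gamma\theta=\tau\theta\land\bigvee_\alpha\eps\alpha$ for compound $\theta$, where $\alpha$ ranges over the immediate subformulas of $\theta$;
\item $\eps\theta=\bot$ if $\theta$ is capped, $\eps\theta=\gamma\theta$ if $\theta$ is linked, and $\eps\theta=\gamma\theta\land y_\theta$ if $\theta$ is open.
\end{enumerate}
Let $\rho$ be an instantiation such that $\rho p=p$ for $p\in\V$, $\rho y_\theta=\ct\theta$, and $\rho\bot=\bot_q$, where $q\in\V$ is arbitrary. For a Kripke model $\N$, let $\N^\tau$ be the family of maps given by: $b_w(\theta)=1$ iff $\N,w\vDash\tau\theta$.
\end{defn}

Observe that $\tau\theta$ and $\gamma\theta$ contain only variables of $\theta$ and variables $y_\alpha$ with $\alpha$ a proper subformula of $\theta$.

\begin{lemma}\label{lem:key}
Let $\N$ be a Kripke model, $\M$ a swap Kripke model and $\theta\in\For$.
\begin{enumerate}
\item $\N^\tau$ is a swap Kripke model, in which $\theta$ is contradictory at $w$ iff $\N,w\vDash\eps\theta$.
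\item $\rho\tau\theta\lra\theta$ and $\rho\eps\theta\lra\ct\theta$ are theorems of $C^K_n$.
\item $(\M^\rho)^\tau=\M$.
\item $\tau\bot_\alpha\lra\bot$ belongs to $K$. So does $\tau\rho\chi\lra\chi$, if the variables of $\chi\in\For_c$ lie in $\V$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Condition (S1) holds because $\tau$ commutes with $\land,\lor,\to,\obl$. The formulas $\eps\theta\to\gamma\theta$ and $\gamma\theta\to\tau\theta$ are tautologies. Hence $\tau(\ct\theta)=\tau\theta\land(\tau\theta\to\eps\theta)$ is equivalent to $\eps\theta$, which is the claim about contradictory formulas. Now (B1) holds since $\tau\alpha\lor(\tau\alpha\to\eps\alpha)$ is a tautology, and (B2) holds since $\eps\theta\to\gamma\theta$ is one. For (B3), note that
$$\eps(\neg\ct\alpha)=\big(\tau(\ct\alpha)\to\eps(\ct\alpha)\big)\land\eps(\ct\alpha)$$
is equivalent to $\eps(\ct\alpha)$. Finally, (B4) is the clause for capped formulas.

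2. We prove both claims by induction on $\theta$. In the first, the only case that does not follow by interchanging equivalents is $\theta=\neg\alpha$. There $\rho\tau\theta$ is equivalent to $\alpha\to\ct\alpha$ by the induction hypothesis, and by (B1) this has the same value as $\neg\alpha$ under every $n$-bivaluation.

It follows that $\rho\gamma\theta$ is provably equivalent to $G\theta$, where $Gp=p$ and otherwise $G\theta=\theta\land\bigvee_\alpha\ct\alpha$, with $\alpha$ ranging over the immediate subformulas. Under every $n$-bivaluation, $\ct\theta$ has the same value as
\begin{itemize}
\item $\bot_q$, if $\theta$ is capped, by (B4);
\item $G\theta$, if $\theta$ is linked, by (B2) and (B3);
\item $G\theta\land\ct\theta$, if $\theta$ is open, by (B2).
\end{itemize}
In each case the formula listed is provably equivalent to $\rho\eps\theta$.

3. By~\eqref{eq:h}, $\theta$ holds at $w$ in $(\M^\rho)^\tau$ iff $\M,w\vDash\rho\tau\theta$. By item~2 and Theorem~\ref{thm:sound}, this is equivalent to $\M,w\vDash\theta$.

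4. By item~1 and Lemma~\ref{lem:bival}, $\tau\bot_\alpha$ is false at every world of every Kripke model. The formula $\tau\rho\chi$ is $\chi$ with $\tau\bot_q$ in place of $\bot$.
\end{proof}

\begin{prop}\label{prop:emb}
For every $\Gamma\cup\{\varphi\}\subseteq\For$ and every class $\F$ of frames:
\begin{enumerate}
\item $\Gamma\vdash_{C^L_n}\varphi$ iff $\tau[\Gamma]\vdash_L\tau\varphi$;
\item $\Gamma\vDash_\F\varphi$ iff $\tau[\Gamma]\vDash^c_\F\tau\varphi$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Since $\tau$ commutes with $\land$ and $\to$, we may assume $\Gamma=\emptyset$. The set $\{\varphi:\tau\varphi\in L\}$ is closed under both rules. The translation of a local axiom is true in all Kripke models, by Lemmas~\ref{lem:key}(1) and~\ref{lem:bival}, so it belongs to $K$. If $\chi\in L$ and $h$ is an instantiation, then by Lemma~\ref{lem:key}(4) the formula $\tau h\chi$ is equivalent in $K$ to the result of substituting $\tau hx$ for each variable $x$ of $\chi$. So $\tau h\chi\in L$. Thus all theorems of $C^L_n$ are translated into $L$.

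Conversely, if $\tau\varphi\in L$, then $\rho\tau\varphi$ is an axiom of $C^L_n$, and $\varphi$ is a theorem by Lemma~\ref{lem:key}(2).

2. By items 1 and 3 of Lemma~\ref{lem:key}, the swap Kripke models on a frame are exactly the models $\N^\tau$ with $\N$ a Kripke model on that frame.
\end{proof}

We say that $\F$ \emph{characterizes} a logic if the theorems of the logic are the formulas valid on $\F$. It \emph{strongly characterizes} the logic if derivability from arbitrary sets of premises coincides with consequence over $\F$.

\begin{thm}[Completeness of $C^L_n$ w.r.t. swap Kripke models]\label{thm:compl} \ \\
Let $n\geq1$, let $L$ be a normal modal logic and let $\F$ be a class of frames. Then $\F$ characterizes $C^L_n$ if and only if it characterizes $L$, and $\F$ strongly characterizes $C^L_n$ if and only if it strongly characterizes $L$.
\end{thm}

\begin{proof}
The `if' parts are immediate from Proposition~\ref{prop:emb}. For the converse, let $\Theta\cup\{\chi\}\subseteq\For_c$. After an injective renaming, all its variables lie in $\V$. By Lemma~\ref{lem:key}(4) and Proposition~\ref{prop:emb},
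\begin{equation}\label{eq:cons}
\Theta\vdash_L\chi\ \text{ iff }\ \rho[\Theta]\vdash_{C^L_n}\rho\chi,
\qquad
\Theta\vDash^c_\F\chi\ \text{ iff }\ \rho[\Theta]\vDash_\F\rho\chi .
\end{equation}
This gives the claim on strong characterization, and the case $\Theta=\emptyset$ gives the other one.
\end{proof}

\begin{cor}\label{cor:frames}
\begin{enumerate}
\item $C^L_n\subseteq C^{L'}_n$ iff $L\subseteq L'$.
\item The subsets of $\For$ characterized by a class of frames are exactly the logics $C^L_n$ with $L$ Kripke complete.
\item $C^L_n$ has the finite model property (it is characterized by a class of finite frames) iff $L$ has it.
\item If $\Xi$ is a set of Sahlqvist formulas, then the frames validating $\Xi$ strongly characterize $C^{K\oplus\Xi}_n$.
\end{enumerate}
\end{cor}

\begin{proof}
Item 1 follows from~\eqref{eq:cons}. Items 2 and 3 follow from the theorem, since every class of frames characterizes some normal modal logic. For item 4, those frames strongly characterize $K\oplus\Xi$ by Sahlqvist's theorem~\cite[Theorem~4.42]{BRV}.
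\end{proof}

\subsection{A note on strict models}

Modal axioms written with $\neg$ behave differently. Consider the schema
\begin{description}
\item[(SD$_n$)] $\obl\alpha\to\neg\obl\neg\alpha$.
\end{description}
It is valid on no frame: its instance for $p$ fails in $\N^\tau$ if $p$ and $y_p$ hold everywhere in $\N$ and $y_{\obl\neg p}$ holds nowhere.

In~\cite[Section~7.1]{VC} a serial model is called \emph{strict} if $v_w(\obl\alpha)\in D_n$ and $wRu$ imply $v_u(\alpha)=T$, and $C^D_n$ plus (SD$_n$) is stated, without proof, to be complete for strict models. This statement needs correcting. The formula $\obl p\to(\obl\neg p\to\bot_p)$ holds in all strict models, but it is not derivable in that system.

To see this, let $\N$ have one reflexive world, at which all variables hold. The formula fails in $\N^\tau$, since $p$ is contradictory there. In $\N^\tau$, a true formula which is not capped is contradictory as soon as one of its immediate subformulas is. So if $\obl\alpha$ and $\obl\neg\alpha$ are both true, then $\alpha$, $\neg\alpha$ and $\obl\neg\alpha$ are contradictory in turn. Together with (B1), this shows that (SD$_n$) holds in $\N^\tau$, and hence so do all theorems of the system. By~\eqref{eq:star}, the schema which expresses strictness is $\obl\alpha\to\obl(\alpha^{(n)})$.

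\section{The isomorphism between $C^L_n$ and $L$}\label{sec:iso}

The map $\N\mapsto\N^\tau$ is not injective, because $y_\theta$ is ignored at the worlds where $\gamma\theta$ fails. To remove this redundancy we list, at each world, the choices that are actually available there, and record the outcome of the $m$-th one in a variable $z_m$. Let $Z=\{z_0,z_1,\dots\}$, and let $\For_c(Z)$ be the set of classical formulas in these variables. A \emph{$Z$-model} is a Kripke model interpreting just the variables in $Z$, and similarly for other sets of variables.

\begin{thm}[Isomorphism]\label{thm:iso}
There are computable maps $\tau^*:\For\to\For_c(Z)$ and $\rho^*:\For_c(Z)\to\For$, commuting with $\land,\lor,\to,\obl$ and independent of $L$, such that:
\begin{enumerate}
\item on every frame, evaluating $\varphi$ as $\tau^*\varphi$ defines a bijection from the $Z$-models onto the swap Kripke models;
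\item $\vdash_{C^K_n}\rho^*\tau^*\varphi\lra\varphi$ and $\vdash_K\tau^*\rho^*\chi\lra\chi$, for all $\varphi\in\For$ and $\chi\in\For_c(Z)$;
\item $\Gamma\vdash_{C^L_n}\varphi$ iff $\tau^*[\Gamma]\vdash_L\tau^*\varphi$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $X$ consist of $\V$ and the variables $y_\theta$. The \emph{guard} of $p\in\V$ is $\top$, and the guard of $y_\theta$ is $\gamma\theta$. Enumerate $\For$ effectively, without repetitions and with each formula after its proper subformulas. List the variables $y_\theta$ in that order, inserting each $p$ just before $y_p$. This gives an enumeration $x_0,x_1,\dots$ of $X$ in which the guard $g_k$ of $x_k$ contains only variables $x_j$ with $j<k$. Fix a frame, and call an $X$-model on it \emph{reduced} if every $x_k\to g_k$ holds at all worlds.

(I) \emph{The maps $\M\mapsto\M^\rho$ and $\N\mapsto\N^\tau$ are mutually inverse bijections between swap Kripke models and reduced $X$-models.} We know that $(\M^\rho)^\tau=\M$. If $y_\theta$ holds at $w$ in $\M^\rho$, then $\theta$ is contradictory at $w$ in $(\M^\rho)^\tau$. By Lemma~\ref{lem:key}(1), $\eps\theta$ and hence $\gamma\theta$ hold at $w$ in $\M^\rho$. So $\M^\rho$ is reduced. Conversely, $y_\theta$ holds at $w$ in $(\N^\tau)^\rho$ iff $\N,w\vDash\gamma\theta\land y_\theta$, and the variables of $\V$ keep their values. So $(\N^\tau)^\rho=\N$ when $\N$ is reduced.

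(II) \emph{Reduced $X$-models correspond bijectively to $Z$-models.} Let $E_{k,m}$ be a Boolean combination of $g_0,\dots,g_k$ saying that $g_k$ holds and that $g_j$ holds for exactly $m$ indices $j<k$. It contains only variables $x_j$ with $j<k$. Let $\ell(m)$ be the index of the $(m+1)$-th member of $\V$ in the enumeration. At each world of each $X$-model:
\begin{enumerate}
\item[(a)] for each $m$, $E_{k,m}$ holds for exactly one $k$, and this $k$ is at most $\ell(m)$;
\item[(b)] if $g_k$ fails, then no $E_{k,m}$ holds; if $g_k$ holds, then $E_{k,m}$ holds for exactly one $m$, and this $m$ is at most $k$.
\end{enumerate}
Here (a) uses that the members of $\V$ have guard $\top$. Define substitutions $\pi$ and $\sigma$, the latter by recursion on $k$:
$$\pi z_m=\bigvee_{k\leq\ell(m)}(E_{k,m}\land x_k),\qquad \sigma x_k=\bigvee_{m\leq k}(\sigma E_{k,m}\land z_m).$$
For an $X$-model $\N$, let $\N^\pi$ be the $Z$-model interpreting $z_m$ as $\pi z_m$. For a $Z$-model $\Q$, let $\Q^\sigma$ be the $X$-model interpreting $x_k$ as $\sigma x_k$.

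Say that $\N$ and $\Q$ \emph{match} if $\N$ is reduced and, at every world where $E_{k,m}$ holds in $\N$, the value of $x_k$ in $\N$ equals that of $z_m$ in $\Q$. By (a), a reduced $\N$ matches exactly one $Z$-model, namely $\N^\pi$. By (b), $\N$ and $\Q$ match iff together they satisfy
$$x_k\lra\bigvee_{m\leq k}(E_{k,m}\land z_m)$$
at all worlds, for all $k$. Given $\Q$, these conditions determine the interpretations of $x_0,x_1,\dots$ successively, and their unique solution is $\Q^\sigma$. Hence $\N\mapsto\N^\pi$ and $\Q\mapsto\Q^\sigma$ are mutually inverse bijections.

(III) Put $\tau^*\varphi=\sigma\tau\varphi$ and $\rho^*\chi=\rho\pi\chi$. By (I) and (II), the maps $\Q\mapsto(\Q^\sigma)^\tau$ and $\M\mapsto(\M^\rho)^\pi$ are mutually inverse. The first evaluates $\varphi$ as $\tau^*\varphi$, and the second evaluates $\chi$ as $\rho^*\chi$. This proves item~1, and shows that the two biconditionals of item~2 are valid on all frames. They are theorems by the completeness of $K$ and Theorem~\ref{thm:compl}.

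For item~3 we may assume $\Gamma=\emptyset$. If $\varphi$ is a theorem of $C^L_n$, then $\tau\varphi\in L$, and so $\sigma\tau\varphi\in L$. If $\tau^*\varphi\in L$, then $\pi\tau^*\varphi\in L$. Thus $\rho^*\tau^*\varphi$ is an axiom of $C^L_n$, and item~2 applies.
\end{proof}

The \emph{Lindenbaum modal algebra} of either logic is the Boolean algebra of formulas modulo provable equivalence, with the operator induced by $\obl$. The negation $\neg$ is not among its operations. The canonical frame, built from saturated sets as in~\cite{VC}, is the frame of ultrafilters of this algebra.

\begin{cor}\label{cor:free}
The Lindenbaum modal algebra of $C^L_n$ is isomorphic to that of $L$, that is, to the free $L$-algebra on denumerably many generators. Hence the two canonical frames are isomorphic, and $C^L_n$ is valid on its canonical frame iff $L$ is valid on its own.
\end{cor}

\begin{proof}
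By items 2 and 3 of the theorem, $\tau^*$ induces an isomorphism. By Theorem~\ref{thm:sound} and~\eqref{eq:cons}, the two logics are valid on the same frames.
\end{proof}

\section{Complexity and interpolation for $C^L_n$}\label{sec:int}

The formula $\tau\varphi$ can be exponentially longer than $\varphi$. The usual device of naming subformulas avoids this.

\begin{thm}[Complexity]\label{thm:compl-ty}
For each $n$ and $L$, the sets of theorems of $C^L_n$ and of $L$ are reducible to each other by polynomial-time many-one reductions. The reduction of $C^L_n$ to $L$ remains polynomial when $n$, written in binary, is part of the input.
\end{thm}

\begin{proof}
By~\eqref{eq:cons}, renaming variables and applying $\rho$ reduces $L$ to $C^L_n$.

Conversely, let $\varphi$ have modal depth $d$. Take new variables $a_\theta,e_\theta$ for each subformula $\theta$ of $\varphi$. Let $\tau'\theta$ and $\eps'\theta$ be the right-hand sides of the clauses for $\tau\theta$ and $\eps\theta$ in Definition~\ref{def:tr}, with $\gamma\theta$ unfolded once, and with $a_\alpha,e_\alpha$ in place of all the expressions $\tau\alpha,\eps\alpha$ appearing there. Put
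$$\delta=\bigwedge_\theta\big((a_\theta\lra\tau'\theta)\land(e_\theta\lra\eps'\theta)\big),\qquad
r(\varphi)=(\delta\land\obl\delta\land\dots\land\obl^d\delta)\to a_\varphi .$$
To test whether $\ct\beta$ is capped, find the largest $k$ such that $\beta$ has the form $\alpha^k$, and compare $k$ with $n-1$. So $r(\varphi)$ is computable in time polynomial in the lengths of $\varphi$ and $n$. By Proposition~\ref{prop:emb}, it suffices to prove that $r(\varphi)\in L$ iff $\tau\varphi\in L$.

Substituting $\tau\theta$ for $a_\theta$ and $\eps\theta$ for $e_\theta$ turns $\delta$ into a tautology. Hence $r(\varphi)\in L$ implies $\tau\varphi\in L$.

For the other direction, we claim that $a_\theta\lra\tau\theta$ and $e_\theta\lra\eps\theta$ hold at a world $w$ of a Kripke model whenever $\delta$ holds at all worlds reachable from $w$ in at most $j$ steps, where $j$ is the modal depth of $\theta$. This follows by induction on $\theta$. When $\theta=\obl\alpha$, one uses the hypothesis for $\alpha$ at the successors of $w$ to treat $a_\theta$, and at $w$ itself to treat $e_\theta$. Therefore $\tau\varphi\to r(\varphi)$ belongs to $K$, and so to $L$.
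\end{proof}

\begin{defn}
Let $P$ be a finite non-empty set of variables. A \emph{$P$-interpolant} of $\varphi\to\psi$ is a formula $\eta$ with $\var(\eta)\subseteq P$ such that $\varphi\to\eta$ and $\eta\to\psi$ are theorems. A logic has \emph{Craig interpolation} if, for every such $P$, each theorem $\varphi\to\psi$ with $\var(\varphi)\cap\var(\psi)\subseteq P$ has a $P$-interpolant. It has \emph{uniform interpolation} if the interpolant can be chosen depending only on $\varphi$ and $P$.
\end{defn}

We ask for $P\neq\emptyset$ because $\For$ has no constants. For $L$ this makes no difference, since one can use a fresh variable and then replace it by $\bot$.

\begin{thm}[Interpolation]\label{thm:int}
$C^L_n$ has Craig interpolation iff $L$ has it, and $C^L_n$ has uniform interpolation iff $L$ has it.
\end{thm}

\begin{proof}
Given $P\subseteq\V$, choose the variable $q$ of Definition~\ref{def:tr} in $P$.

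Suppose that $L$ has the property, and let $\varphi\to\psi$ be a theorem of $C^L_n$ with $\var(\varphi)\cap\var(\psi)\subseteq P$. Then $\tau\varphi\to\tau\psi\in L$. Put
$$P'=P\cup\{y_\theta:\theta\text{ is an open subformula of }\varphi\text{ and }\var(\theta)\subseteq P\}.$$
If $y_\theta$ occurs in both $\tau\varphi$ and $\tau\psi$, then $\theta$ is a subformula of both $\varphi$ and $\psi$. So all common variables of $\tau\varphi$ and $\tau\psi$ lie in $P'$. Let $\eta$ be a $P'$-interpolant in $L$. Then $\var(\rho\eta)\subseteq P$, and $\rho\tau\varphi\to\rho\eta$ and $\rho\eta\to\rho\tau\psi$ are axioms of $C^L_n$. By Lemma~\ref{lem:key}(2), $\rho\eta$ is a $P$-interpolant of $\varphi\to\psi$. Since $P'$ does not depend on $\psi$, uniformity is preserved.

Now suppose that $C^L_n$ has the property, and let $\chi\to\xi\in L$ with $\var(\chi)\cap\var(\xi)\subseteq P$. Up to renaming, it is enough to consider variables in $\V$. Then $\rho\chi\to\rho\xi$ is a theorem of $C^L_n$ whose two sides share only variables of $P$. Let $\eta$ be a $P$-interpolant of it. By Proposition~\ref{prop:emb} and Lemma~\ref{lem:key}(4), $\chi\to\tau\eta$ and $\tau\eta\to\xi$ belong to $L$. No $y_\theta$ occurs in $\chi$ or $\xi$, so substituting $\bot$ for all these variables turns $\tau\eta$ into a $P$-interpolant of $\chi\to\xi$. It is independent of $\xi$ if $\eta$ is.
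\end{proof}

\section{The systems with a primitive consistency operator}\label{sec:lfi}

In this section the language has a further unary connective $\circ$, and $\bot_\alpha:=\ct\alpha\land{\circ}\alpha$. The logic $mbC$ is $CPL^+$ plus (EM) and ${\circ}\alpha\to(\alpha\to(\neg\alpha\to\beta))$. Consider the schemas
\begin{description}
\item[(ciw)] ${\circ}\alpha\lor\ct\alpha$
\item[(ci)] $\neg{\circ}\alpha\to\ct\alpha$
\item[(cl)] $\neg\ct\alpha\to{\circ}\alpha$
\item[(ca)] $({\circ}\alpha\land{\circ}\beta)\to{\circ}(\alpha\#\beta)$.
\end{description}
Let $B$ be one of the following seven logics: $mbC$; its extension by one of (ciw), (ci), (cl), (cf); its extension $Ci$ by (ci) and (cf); or $Cila$, which is $Ci$ plus (cl) and (ca). Define $B^L$ as in Definition~\ref{def:sys}, taking the axioms of $B$ as the local axioms. The logics $B^{KD}$ are the systems of~\cite[Sections~2--5]{VC}, from $DmbC$ to $DCila$.

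A non-constant positive valuation satisfies $mbC$ iff (B1) holds and ${\circ}\alpha$ is false whenever $\alpha$ is contradictory. For such valuations, the other schemas say the following:
\begin{center}
\begin{tabular}{|l|l|}\hline
(ciw) & (W): ${\circ}\alpha$ is true iff $\alpha$ is not contradictory\\ \hline
(ci) & (W), and no formula ${\circ}\alpha$ is contradictory\\ \hline
(cl) & (W), and no formula $\ct\alpha$ is contradictory\\ \hline
(cf) & (B2) for negations\\ \hline
(ca), given (W) & (B2) for $\land,\lor,\to$\\ \hline
\end{tabular}
\end{center}
Indeed, (ci) and (cl) each give (W) by (B1). Given (W), axiom (ci) says that ${\circ}\alpha$ is false when its negation is true, and (cl) says the same of $\ct\alpha$. The conditions in the table are those imposed in~\cite{VC} on the values $v_w(\alpha)=(b_w(\alpha),b_w(\neg\alpha))$. So a swap Kripke model for $B$, on an arbitrary frame, is a family of non-constant positive valuations satisfying $B$ and (S1).

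\begin{thm}\label{thm:lfi}
For each of the seven logics $B$, Theorems~\ref{thm:compl}, \ref{thm:iso}, \ref{thm:compl-ty} and~\ref{thm:int} and Corollaries~\ref{cor:frames} and~\ref{cor:free} hold with $B^L$ in place of $C^L_n$ and the references to $n$ omitted.
\end{thm}

\begin{proof}
Modify Definition~\ref{def:tr} as follows. The capped formulas are those of the form ${\circ}\alpha$, if (ci) is an axiom, and those of the form $\ct\alpha$, if (cl) is an axiom. All other formulas are open. Keep the clause for $\gamma\theta$ if $B$ imposes (B2) on the main connective of $\theta$, and put $\gamma\theta=\tau\theta$ otherwise. If $B$ imposes (W), put $\tau({\circ}\alpha)=\eps\alpha\to\bot$. If not, take a new variable $u_\alpha$ and put
$$\tau({\circ}\alpha)=(\eps\alpha\to\bot)\land u_\alpha,\qquad \rho u_\alpha={\circ}\alpha .$$

We check Lemma~\ref{lem:key}. As before, $\tau(\ct\theta)$ is equivalent to $\eps\theta$. Hence $\tau\bot_\alpha$ is unsatisfiable, and the clauses just given enforce each condition that $B$ requires. This is item~1. In item~2 there is one new case: $\rho\tau({\circ}\alpha)$ is equivalent to $\ct\alpha\to\bot_q$ if $B$ imposes (W), and to $(\ct\alpha\to\bot_q)\land{\circ}\alpha$ if not. In either case it is equivalent to ${\circ}\alpha$. The argument for $\rho\eps\theta$ is unchanged, with $G\theta=\theta$ whenever $\gamma\theta=\tau\theta$. Items 3 and 4 follow as before.

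The remaining proofs use only that lemma and the form of the recursion, with $u_\alpha$ treated as an auxiliary variable attached to the subformula ${\circ}\alpha$. In Theorem~\ref{thm:iso} it has guard $\eps\alpha\to\bot$ and is listed just before $y_{{\circ}\alpha}$. Step (I) applies to it because $\tau\rho u_\alpha$ is the conjunction of $u_\alpha$ with its guard. In Theorem~\ref{thm:int} it is put in $P'$ when ${\circ}\alpha$ is a subformula of $\varphi$ with variables in $P$, and it is replaced by $\bot$ in the last step.
\end{proof}

\section{The limit of the hierarchy}\label{sec:lim}

We return to the language without $\circ$, and now let $n$ vary.

\begin{defn}
The system $C_\infty$ has the rules of Modus Ponens and necessitation, and the axioms $CPL^+$, (EM), (cf), (K) and
\begin{description}
\item[(I$_\#$)] $\ct(\alpha\#\beta)\to(\ct\alpha\lor\ct\beta)$
\item[(I$_\obl$)] $\ct(\obl\alpha)\to\ct\alpha$
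\item[(I$_\bullet$)] $\ct\alpha\to\neg\neg\ct\alpha$.
\end{description}
The system $C^L_\infty$ has, in addition, the axioms $h\chi$ for all $\bot$-free $\chi\in L$. These do not depend on $n$.
\end{defn}

\begin{lemma}\label{lem:inf}
A positive valuation satisfies (EM), (cf), (I$_\#$), (I$_\obl$) and (I$_\bullet$) iff it satisfies (B1)--(B3).
\end{lemma}

\begin{proof}
(EM) is (B1). Given (B1), the axioms (cf), (I$_\#$) and (I$_\obl$) together amount to (B2). Clearly (I$_\bullet$) implies (B3). Conversely, let $\ct\alpha$ be true. If $\neg\ct\alpha$ is false, then $\neg\neg\ct\alpha$ is true by (B1). Otherwise $\ct\alpha$ is contradictory, and $\neg\neg\ct\alpha$ is true by (B3).
\end{proof}

Let $\|\varphi\|$ be the number of occurrences of variables in $\varphi$. Since $\|\ct(\alpha^{n-1})\|=2^n\|\alpha\|$, a formula with $\|\varphi\|<2^n$ has no capped subformula at level $n$.

\begin{thm}\label{thm:lim}
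For every normal modal logic $L$ and every $\varphi\in\For$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\varphi$ is a theorem of $C^L_\infty$;
\item[(ii)] $\varphi$ is a theorem of $C^L_n$ for all $n\geq1$;
\item[(iii)] $\varphi$ is a theorem of $C^L_n$ for some $n$ with $2^n>\|\varphi\|$.
\end{enumerate}
\end{thm}

\begin{proof}
The axioms listed in Lemma~\ref{lem:inf} are true under all $n$-bivaluations, and the other axioms of $C^L_\infty$ are axioms of $C^L_n$. So (i) implies (ii), which implies (iii).

Assume (iii), and take $\tau$ and $\rho$ for that $n$. Then $\tau\varphi\in L$. As $\varphi$ has no capped subformula, $\tau\varphi$ is $\bot$-free, and so $\rho\tau\varphi$ is an axiom of $C^L_\infty$. For the same reason, the induction in Lemma~\ref{lem:key}(2), restricted to the subformulas of $\varphi$, uses only (B1)--(B3). By Lemma~\ref{lem:inf} and (PC), it derives $\rho\tau\varphi\lra\varphi$ in $C_\infty$. This gives (i).
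\end{proof}

Thus the limit depends only on the $\bot$-free part of $L$. For $KD$ this part is found by the usual canonical model argument for negation-free modal logic (compare~\cite{BS09}).

\begin{thm}[Axiomatization of the limit of $C^D_n$]\label{thm:limD} \ \\
A formula is a theorem of all the systems $C^D_n$ iff it is a theorem of all the systems $C^K_n$, iff it is a theorem of $C_\infty$.
\end{thm}

\begin{proof}
Let $K^+$ be the set of $\bot$-free formulas of $\For_c$ derivable, within that fragment, from $CPL^+$ and (K) by the two rules. Every instance of a member of $K^+$ is a theorem of $C_\infty$. By Theorem~\ref{thm:lim}, it therefore suffices to show that $K^+$ contains each $\bot$-free member of $KD$.

Let $W$ be the set of positive valuations on the $\bot$-free formulas which satisfy $K^+$, including the constant one. Put $bRb'$ iff $b(\obl\chi)=1$ implies $b'(\chi)=1$ for all $\chi$. The constant valuation is a successor of every world, so $R$ is serial.

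If $b(\obl\chi)=0$, then $\{\xi:b(\obl\xi)=1\}$ contains $K^+$, is closed under Modus Ponens and omits $\chi$. By (PC), some successor of $b$ falsifies $\chi$. So if each variable $x$ is made to hold at the worlds $b$ with $b(x)=1$, induction shows that a $\bot$-free $\chi$ holds at $b$ iff $b(\chi)=1$. A $\bot$-free member of $KD$ holds throughout this serial model, and hence belongs to $K^+$ by (PC).
\end{proof}

\begin{cor}
The theorems common to all of da Costa's calculi $C_n$, for $1\leq n<\omega$, are axiomatized by $CPL^+$, (EM), (cf), (I$_\#$) and (I$_\bullet$), with Modus Ponens as the only rule.
\end{cor}

\begin{proof}
Erasing all occurrences of $\obl$ turns (K), (I$_\obl$) and (P$\obl_n$) into formulas $\alpha\to\alpha$, trivializes necessitation, and preserves the other schemas. So it turns derivations in $C^K_n$, presented as in Remark~\ref{rmk:ax}, into derivations in $C_n$. Likewise, it turns derivations in $C_\infty$ into derivations in the stated calculus. Now apply Theorem~\ref{thm:limD} to formulas without $\obl$.
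\end{proof}

\section{Applications to $C^D_n$ and to moral dilemmas}\label{sec:app}

\begin{cor}
Each system $C^D_n$, and each of the seven systems $B^{KD}$, is characterized by the finite serial frames, has uniform interpolation and is PSPACE-complete. Deciding whether $\vdash_{C^D_n}\varphi$ remains in PSPACE when $n$ is given in binary as part of the input.
\end{cor}

\begin{proof}
The logic $KD$ is characterized by the finite serial frames, by filtration~\cite{BRV}, and it has uniform interpolation~\cite{Ie19}. Ladner~\cite{La77} proved that $K$ is in PSPACE and that every logic between $K$ and $S4$ is PSPACE-hard. Hence $KD$ is PSPACE-complete, since a formula $\chi$ of modal depth $d$ belongs to $KD$ iff $\big(\bigwedge_{i\leq d}\obl^i(\obl\bot\to\bot)\big)\to\chi$ belongs to $K$. Now apply Theorems~\ref{thm:compl}, \ref{thm:compl-ty}, \ref{thm:int} and~\ref{thm:lfi}.
\end{proof}

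It is suggested in~\cite[Section~8]{VC} that higher levels of the hierarchy tolerate stronger dilemmas. The translation gives a precise version of this, which does not depend on the modal principles adopted.

\begin{prop}
Suppose that $\bot\notin L$ and that no member of $\Gamma$ has a subformula $\ct(\alpha^{n-1})$. (This holds, in particular, if $\|\psi\|<2^n$ for all $\psi\in\Gamma$.) Then $\Gamma$ is not trivial in $C^L_n$.
\end{prop}

\begin{proof}
If $\Gamma\vdash_{C^L_n}\bot_q$, then $\tau[\Gamma]\vdash_L\bot$. The members of $\tau[\Gamma]$ are $\bot$-free, so substituting $\top$ for all variables turns them into members of $K$. Hence $\bot\in L$.
\end{proof}

For instance, the obligations $\obl p,\obl\neg p,\obl(p^1),\dots,\obl(p^{n-1})$ are jointly non-trivial in every consistent $C^L_n$. Adding $\obl(p^n)$ yields $\obl\bot_p$, and so trivializes them whenever $L$ contains $KD$.

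\section{Concluding Remarks}

The completeness theorem for $C^D_n$ is one case of an exact correspondence. For every normal unimodal logic $L$, the systems $C^L_n$ and $L$ are characterized by the same classes of frames, have isomorphic Lindenbaum modal algebras, are polynomial-time equivalent, and agree on Craig and uniform interpolation. The level $n$ enters only through condition (B4), and omitting that condition gives the limit of the hierarchy.

Three matters are left aside. Extensions by modal axioms that involve $\neg$, such as (SD$_n$), need not have the form $C^L_n$, and by Corollary~\ref{cor:frames} those that do not are characterized by no class of frames. The results of Section~\ref{sec:lim} concern theorems, and hence finite sets of premises only. Finally, the reduction in Theorem~\ref{thm:compl-ty} uses the fact that there is a single modal operator. With several operators, the propagation axioms would require $\delta$ under exponentially many strings of them, and we do not know whether a polynomial reduction always exists in that setting.

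\end{document}
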